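# Schema-Free XML Query Induction from Regular Document Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who teaches an XML query can be trusted only on documents that satisfy the schema of the application. We ask whether the learner must know this schema. We prove that it need not, provided that documents are drawn from an unknown weighted tree automaton and that the user's answers on invalid trees, however wrong, are fixed in advance. Queries defined by deterministic node selecting tree transducers are then approximately learnable from questions to the user, in quasi-polynomial time and with circuits as hypotheses. Neither proviso can be dropped if pseudorandom formulas and noisy parities resist quasi-polynomial attacks. With a given deterministic schema, polynomial time suffices without either.

## 1. Introduction

Wrappers for Web information extraction select nodes in HTML or XML trees. They can be represented by tree automata and inferred from the annotations of a user (Carme et al., 2007). The documents of an application satisfy some schema, and the intended query is meaningful only on those documents. Champavère et al. (2007) proposed to guide query induction by this schema, and to infer the schema beforehand when it is unavailable. They asked what makes a schema useful for learning. Niehren et al. (2013) later identified learnable classes of queries for a given schema and pruning strategy.

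Schemas matter most when the learner builds trees of its own and asks the user about them. With the schema, it can discard invalid trees. Without it, it cannot tell which answers to believe. The convention that queries select nothing in invalid trees hides this difficulty, since it requires the user to validate every tree. Inferring the schema first is no general remedy, because distributions generated by automata are cryptographically hard to learn (Kearns et al., 1994).

In this paper, we let the user answer arbitrarily on invalid trees and study whether the schema is needed. We call a distribution of documents a *regular source* if it is defined by a tree automaton with nonnegative weights. Examples are probabilistic DTDs and the uniform distribution on the documents of a given size that satisfy a deterministic schema. Our results are as follows.

| Documents | Answers on invalid trees | Schema given | Schema unknown |
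|---|---|---|---|
| regular source | fixed in advance | polynomial | **quasi-polynomial** (Theorem 2) |
| any distribution | fixed in advance | polynomial | not quasi-polynomial, assuming pseudorandom formulas (Theorem 3) |
| regular source | may depend on the sample | polynomial | not quasi-polynomial, assuming noisy parities are hard (Theorem 4) |

The polynomial bounds are standard. The main result is Theorem 2, which holds in a stronger, agnostic form. For *any* fixed user, the learned circuit agrees with her on random documents almost as well as the best deterministic transducer of a given size.

Earlier algorithms for unreliable teachers of automata tolerate polynomially many wrong answers (Angluin et al., 1997) or random errors (Ron & Rubinfeld, 1995). Others rely on a teacher who admits that she does not know (Laumen et al., 2026; Stan et al., 2026), or on a given reference language (Coste et al., 2004; Kruger et al., 2026). Here almost all trees may be answered wrongly and without warning. Agnostic learning with membership queries is known under the uniform distribution for parities (Goldreich & Levin, 1989) and decision trees (Gopalan et al., 2008), whereas queries do not help when the distribution is arbitrary (Feldman, 2009). Liu and Moitra (2025) learn hidden Markov models from queries to their conditional distributions. Our learner only receives samples of the source. To our knowledge, no subexponential algorithm was known for our problem, even on words.

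First, we solve the problem for a class of distributions on words, by recursion on the two halves of a word. We use the boosting argument of Trevisan et al. (2009), see also Kalai and Kanade (2009), both in the algorithm and in its analysis. In the analysis it simulates hidden states, in the spirit of Jetchev and Pietrzak (2014). The new point is that the recursion never observes these states, and that each level loses only a factor of accuracy polynomial in their number.

Second, we transfer the algorithm to trees by the balancing method of Valiant et al. (1983), and then to queries. Finally, we prove the two lower bounds. They build on the repetition technique of Pitt and Warmuth (1990) and Angluin and Kharitonov (1995), and on a partitioning argument from message authentication (Kiltz et al., 2011).

## 2. Schema-Free Language Induction

Let $\Gamma$ be a finite alphabet and $X_k=\Gamma^{2^k}$, so that $X_{k+1}=X_k\times X_k$. For a measure $\sigma$ and a function $F$, we write $\sigma[F]=\sum_x\sigma(x)F(x)$. Measures are compared pointwise.

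A *test* is a function with values in $[-1,1]$. It is *explicit* if it is given by a circuit without oracle gates. The function $\mathrm{clip}$ maps a real number to the nearest point of $[-1,1]$, and we set $\mathrm{sgn}(0)=1$.

**Definition 1** A *hierarchy* of width $M\ge2$ and height $h\ge1$ consists of sets $\mathcal P_0,\dots,\mathcal P_h$, where $\mathcal P_k$ contains at most $M$ distributions on $X_k$. Every member of $\mathcal P_{k+1}$ is a convex combination of products $p\otimes p'$ with $p,p'\in\mathcal P_k$.

A *$k$-measure* is a nonnegative combination of members of $\mathcal P_k$. It is a *$k$-distribution* if its mass is one. Both marginals of a $(k+1)$-distribution are $k$-distributions.

The *components* of a $k$-distribution $\mu$ are the measures $\alpha p$, where $p\in\mathcal P_k$ and $\alpha$ is maximal with $\alpha p\le\mu$. There are at most $M$ of them. Our algorithms know $\Gamma$, $M$ and $h$, but nothing else about the hierarchy.

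**Theorem 1** *There is a randomized algorithm that, given samples of an $h$-distribution $\mu$ and an oracle for any function $F:X_h\to\{-1,1\}$, outputs an explicit $g:X_h\to\{-1,1\}$ with the following property. With probability at least $1-\delta$, every $h$-measure $\sigma\le\mu$ satisfies*
$$\mu[Fg]\ \ge\ 2\sigma[F]-\mu[F]-\varepsilon .$$
*The running time is $M^{O(h^2)}\,\varepsilon^{-O(h)}\,\mathrm{poly}(|\Gamma|,\log(1/\delta))$.*

If $\sigma$ is the restriction of $\mu$ to a language with characteristic function $y:X_h\to\{-1,1\}$, the right-hand side is $\mu[Fy]-\varepsilon$. Thus $g$ agrees with $F$ almost as often as $y$ does.

The proof constructs the following objects by induction on $k$.

**Definition 2** An *$\varepsilon$-detector of level $k$* is a randomized procedure that receives samples of a $k$-distribution $\mu$ and an oracle for a test $F$ on $X_k$. It returns an explicit $g:X_k\to\{-1,1\}$. If $|\sigma[F]|>\varepsilon$ for some component $\sigma$ of $\mu$, then $\mu[Fg]\ge\varepsilon/2$ with probability at least $1/2$.

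At level $0$, it suffices to evaluate $F$ on all letters and return the table of $\mathrm{sgn}(F)$, since $\mu[|F|]\ge|\sigma[F]|$.

### 2.1. Residual Fitting

Let $\pi$ be a distribution that we can sample, $F$ a test, and $0<\gamma\le1$. Let `search` be a randomized procedure that maps an explicit test $G$ to at most $L$ explicit tests, called candidates. We call $G$ *improvable* if, with probability at least $1/2$, some candidate $g$ satisfies $\pi[(F-G)g]\ge\gamma$.

**Proposition 1** *There is a procedure `fit` that returns an explicit test $G$ which, with probability at least $1-\beta$, is not improvable. It uses $\mathrm{poly}(L,1/\gamma,\log(1/\beta))$ samples, evaluations and calls to `search`. The circuit of $G$ combines at most $4/\gamma^2$ candidates.*

*Proof.* Start with $G=0$. In each round, call `search` $\lceil\log_2(10/(\gamma^2\beta))\rceil$ times. Estimate $\pi[(F-G)g]$ within $\gamma/4$ for all candidates, using fresh samples. If some estimate is at least $3\gamma/4$, replace $G$ by $\mathrm{clip}(G+\gamma g/2)$. Otherwise stop.

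Clipping does not increase the distance to $F$. With correct estimates, an update therefore decreases $\pi[(F-G)^2]$ by at least $\gamma^2/2-\gamma^2/4$. This quantity is initially at most $1$, so we may impose a limit of $4/\gamma^2$ updates.

By Hoeffding's inequality, polynomially many samples make all estimates correct with probability $1-\beta/2$. There are at most $5/\gamma^2$ rounds. The probability that in some round $G$ is improvable and all calls miss is thus at most $\beta/2$. ∎

### 2.2. Feature Collection

A detector treats one test at a time. We now compute a single list of explicit tests that serves almost all members of a family.

**Proposition 2** *Assume an $\varepsilon$-detector of level $k$, and let $0<\eta\le\varepsilon\le1$. Let $\mu$ be a $k$-distribution and $(F_z)$ a family of tests on $X_k$, with a distribution $\zeta$ on the indices. Given samples of $\mu$ and $\zeta$ and an oracle for the family, a procedure `collect` computes a list $\Psi$ of explicit tests and a deterministic procedure mapping each $z$ to an explicit test $R_z$.*

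*With probability at least $9/10$, there are functions*
$$\ell_\sigma=\sum_{\psi\in\Psi}a_{\sigma,\psi}\,\psi,\qquad \sum_{\psi}|a_{\sigma,\psi}|\le 4/\eta,$$
*one for each component $\sigma$ of $\mu$, such that all $z$ outside a set of $\zeta$-measure at most $\eta^3$ satisfy, for all $\sigma$:*

*(a) $|\sigma[F_z-R_z]|\le2\varepsilon+\eta$;*

*(b) $|\sigma[R_z]-\mu[\ell_\sigma F_z]|\le\eta$.*

*The length of $\Psi$ and the numbers of samples, evaluations and detector calls are $\mathrm{poly}(M/\eta)$. Computing $R_z$ takes $\mathrm{poly}(M/\eta)$ evaluations of $F_z$ and of members of $\Psi$, and no detector call.*

The functions $\ell_\sigma$ occur only in the analysis. Note that the error in (b) can be much smaller than the accuracy of the detector.

*Proof.* Set $\theta=\eta/4$ and $T=\lceil20M\theta^{-2}\eta^{-3}\rceil$. Start with an empty list $\Psi$. In each of $T$ rounds, draw $z\sim\zeta$ and run `fit` twice on $F_z$ under $\mu$, with $\gamma=\theta^2$ and $\beta=\eta^3/40$:

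- The first run has the candidates $\pm\psi$ for $\psi\in\Psi$. Its samples are drawn in advance, independently of $z$. Call its result $R$.
- The second run has the same candidates, together with the output of the detector on $(F_z-G)/2$, where $G$ is the current test. Call its result $G$.

Then append $R$ and $G$ to $\Psi$.

At the end, choose a round uniformly. Output the list as it was at the beginning of that round. For arbitrary $z$, define $R_z$ as the result of the first run on $F_z$, with the list and the samples of that round.

If both runs of a round succeed, then for all $\psi$ in the list at its beginning,
$$|\mu[(F_z-R)\psi]|\le\theta^2,\qquad|\mu[(F_z-G)\psi]|\le\theta^2. \tag{1}$$
Moreover, every component satisfies
$$|\sigma[F_z-G]|\le2\varepsilon. \tag{2}$$
Otherwise the detector would, with probability at least $1/2$, give a candidate $g$ with $\mu[(F_z-G)g]\ge\varepsilon\ge\theta^2$.

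For each component $\sigma$, start with $\ell_\sigma=0$. Call a round *bad for $\sigma$* if
$$|\sigma[\varphi]-\mu[\ell_\sigma\varphi]|>\theta\quad\text{for some }\varphi\in\{R,G\}.$$
After such a round, add $\pm\theta\varphi$ to $\ell_\sigma$, with the sign of this difference.

Let $b=\sigma/\mu\in[0,1]$ on the support of $\mu$. The difference above equals $\mu[(b-\ell_\sigma)\varphi]$, so the update decreases $\mu[(b-\ell_\sigma)^2]$ by at least $\theta^2$. Hence at most $\theta^{-2}$ rounds are bad for $\sigma$. The absolute values of the coefficients of $\ell_\sigma$ always sum to at most $1/\theta=4/\eta$.

Consider a round that is bad for no component and in which both runs succeed. By (1), both $\mu[\ell_\sigma R]$ and $\mu[\ell_\sigma G]$ are within $\theta$ of $\mu[\ell_\sigma F_z]$. Thus $\sigma[R]$ and $\sigma[G]$ are within $2\theta$ of this number. This gives (b), and with (2) it gives (a).

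In the chosen round, (a) or (b) therefore fails with probability at most $M\theta^{-2}/T+2\beta\le\eta^3/10$. The index $z$ of that round is independent of the list, of the samples of the first run, and of the functions $\ell_\sigma$ at its beginning. So the expected $\zeta$-measure of the exceptional set is at most $\eta^3/10$. Markov's inequality concludes the proof. ∎

### 2.3. Product Test

Let $\mu$ be a $(k+1)$-distribution with marginals $\mu_1,\mu_2$. We can sample $\pi=\mu_1\otimes\mu_2$ by joining halves of two independent examples.

Let $\mathcal T$ be the set of measures $\min(\alpha,\alpha')\,p\otimes p'$, where $\alpha p$ is a component of $\mu_1$ and $\alpha'p'$ is a component of $\mu_2$.

**Proposition 3** *Assume an $\varepsilon$-detector of level $k$. A procedure `product_test` computes, from a test $H$ on $X_{k+1}$, two lists $\Psi_1,\Psi_2$ of explicit tests on $X_k$. If $|\tau[H]|>10\varepsilon$ for some $\tau\in\mathcal T$, then with probability at least $4/5$ some $\psi_1\in\Psi_1$ and $\psi_2\in\Psi_2$ satisfy*
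$$|\pi[H\cdot(\psi_1\otimes\psi_2)]|\ge\varepsilon^6 .$$

*Proof.* The procedure calls `collect` twice:

- First under $\mu_2$, on the tests $H(u,\cdot)$ with $u\sim\mu_1$, and with $\eta=\varepsilon^3$. This yields $\Psi_2$ and a test $R(u,v)=R_u(v)$.
- Then under $\mu_1$, on the tests $R(\cdot,v)$ with $v\sim\mu_2$, and with $\eta=\varepsilon$. This yields $\Psi_1$.

Suppose that both calls succeed. Write $\tau=c\,p\otimes p'$, with components $\sigma_1=\alpha p$ and $\sigma_2=\alpha'p'$, and $c=\min(\alpha,\alpha')$. Since $|H|\le1$, we have $10\varepsilon<c\le1$. Let $\ell_1,\ell_2$ be the functions that Proposition 2 provides for $\sigma_1,\sigma_2$. Their coefficient sums, and hence their absolute values, are at most $4/\varepsilon$ and $4/\varepsilon^3$. We pass from $\tau[H]$ to $\pi$ in three steps.

First,
$$\tau[H-R]=\frac c{\alpha'}\ \mathbb E_{u\sim p}\,\sigma_2[H(u,\cdot)-R_u].$$
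By (a), the integrand is at most $2\varepsilon+\varepsilon^3$ in absolute value, except on a set of $p$-measure at most $\varepsilon^9/\alpha$, where it is at most $2$. Hence $|\tau[H-R]|\le2.5\,\varepsilon$.

Second, compare $\tau[R]=\frac c\alpha\,\mathbb E_{v\sim p'}\,\sigma_1[R(\cdot,v)]$ with
$$I=\frac c\alpha\ \mathbb E_{v\sim p'}\,\mu_1[\ell_1R(\cdot,v)].$$
By (a) and (b) for the second call, the integrands differ by at most $4\varepsilon$ outside the exceptional set. That set has $p'$-measure at most $\varepsilon^3/\alpha'\le\varepsilon^2/10$, and there they differ by at most $5/\varepsilon$. Hence $|\tau[R]-I|\le4.5\,\varepsilon$.

Third, rewrite $I$ and define $J$ by
$$I=\frac c{\alpha\alpha'}\ \mathbb E_{u\sim\mu_1}\,\ell_1(u)\,\sigma_2[R_u],\qquad J=\frac c{\alpha\alpha'}\ \pi[H\cdot(\ell_1\otimes\ell_2)].$$
By (b) for the first call, the $\mu_1$-average of $|\sigma_2[R_u]-\mu_2[\ell_2H(u,\cdot)]|$ is at most $\varepsilon^3+\varepsilon^9\cdot5/\varepsilon^3\le2\varepsilon^3$. Since $c/(\alpha\alpha')\le1/(10\varepsilon)$, we get $|I-J|\le0.8\,\varepsilon$.

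Altogether $|J|>2\varepsilon$, so that $|\pi[H\cdot(\ell_1\otimes\ell_2)]|>20\varepsilon^2$. The coefficient sum of $\ell_1\otimes\ell_2$ is at most $16/\varepsilon^4$. One of its terms gives the required pair. ∎

### 2.4. Schema-Free Learner

The product test finds correlations under $\pi$, where most words may be invalid. We need a correlation under $\mu$. The learner does not know how $\mu$ is obtained from $\pi$, but $\mu$ is itself a combination of members of $\mathcal T$, and this is enough.

**Proposition 4** *Assume an $\varepsilon$-detector of level $k$, and let $\Delta=20M^2\varepsilon$. From samples of a $(k+1)$-distribution $\mu$ and a test $F$, one can compute an explicit test $G$ such that, with probability at least $1-\beta$:*

*(i) $|\sigma[F-G]|\le\Delta$ for every $(k+1)$-measure $\sigma\le\mu$;*

*(ii) $\mu[F\,\mathrm{sgn}(G)]\ge\mu[|G|]-\Delta$.*

*In particular, returning $\mathrm{sgn}(G)$ with $\beta=1/2$ gives an $80M^2\varepsilon$-detector of level $k+1$.*

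*Proof.* Run `fit` on $F$ under $\pi$, with $\gamma=\varepsilon^6$. On input $G$, `search` applies `product_test` to
$$H_0=(F-G)/2\qquad\text{and}\qquad H_1=\mathrm{sgn}(G)\,(F-G)/2 .$$
Its candidates are all $\pm\psi_1\otimes\psi_2$ from the first application and all $\pm\,\mathrm{sgn}(G)\cdot(\psi_1\otimes\psi_2)$ from the second. By Proposition 3, a test $G$ that is not improvable satisfies $|\tau[H_i]|\le10\varepsilon$ for all $\tau\in\mathcal T$ and $i\in\{0,1\}$.

Let $\sigma\le\mu$ be a $(k+1)$-measure, and write $\sigma=\sum c_{p,p'}\,p\otimes p'$ with nonnegative coefficients. Each term is at most $\mu$. Taking marginals gives $c_{p,p'}\,p\le\mu_1$ and $c_{p,p'}\,p'\le\mu_2$. Thus $\sigma$ is a sum of at most $M^2$ members of $\mathcal T$, each scaled by a factor in $[0,1]$. It follows that $|\sigma[2H_i]|\le\Delta$. For $i=0$ this is (i). For $i=1$ and $\sigma=\mu$ it gives (ii).

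Finally, every component $\sigma$ of $\mu$ satisfies
$$\mu[F\,\mathrm{sgn}(G)]\ge|\sigma[G]|-\Delta\ge|\sigma[F]|-2\Delta .$$
If $|\sigma[F]|>4\Delta$, this exceeds $2\Delta$. ∎

*Proof of Theorem 1.* Let $\varepsilon_k=\varepsilon/(80M^2)^{h-k}$. By induction we have an $\varepsilon_k$-detector of every level $k<h$. Apply Proposition 4 once more, with $\beta=\delta$, and output $g=\mathrm{sgn}(G)$. Here $\Delta=\varepsilon/4$. Since $|2\sigma-\mu|\le\mu$,
$$\mu[Fg]\ge\mu[|G|]-\Delta\ge2\sigma[G]-\mu[G]-\Delta\ge2\sigma[F]-\mu[F]-4\Delta .$$

It remains to bound the cost. For a suitable $P=(M/\varepsilon_0)^{O(1)}$, a detector of level $k+1$ makes at most $P$ calls to detectors of level $k$. It answers each of their oracle questions by at most $P$ evaluations of $F$ and of circuits already built. Apart from this, it uses at most $P$ samples, evaluations and new arithmetic gates.

The circuit returned by a detector does not contain its oracle. It consists of circuits returned at the level below and of the new gates, with subcircuits shared. Hence circuit sizes and sample counts grow by a factor $O(P)$ per level, and the number of oracle questions grows by a factor $O(P^2)$. All three are $P^{O(h)}\mathrm{poly}(|\Gamma|)$.

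Detectors return values in $\{-1,1\}$, so all numbers are rationals of $P^{O(1)}$ bits. The running times, excluding the oracle, thus satisfy
$$T_{k+1}\le P\,T_k+P^{O(h)}\mathrm{poly}(|\Gamma|).$$
The top level adds a factor $\mathrm{poly}(\log(1/\delta))$. Since $P=M^{O(h)}\varepsilon^{-O(1)}$, the bound follows. ∎

## 3. XML Document Sources

### 3.1. Stepwise Tree Automata and Regular Sources

We identify unranked trees with their Curried encodings (Carme et al., 2004). A *tree* over $\Sigma$ is thus a constant $a\in\Sigma$ or a term $t_1@t_2$. Its leaves correspond to the nodes of the document, and its size $|t|$ is their number. Tree automata have rules $a\to q$ and $q_1@q_2\to q$. They are *deterministic* if left-hand sides determine right-hand sides. A *schema* is a deterministic tree automaton $D$, and the trees of $L(D)$ are called *valid*.

A *weighted automaton* assigns nonnegative real weights to rules and to states at the root. The weight of a run is the product of the weights used, and $\mathrm{wt}(t)$ is the sum over all runs on $t$.

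**Definition 3** A measure on the trees of size at most $N$ is *$m$-regular* if it has the form $t\mapsto c_{|t|}\,\mathrm{wt}(t)$, for a weighted automaton with at most $m$ states and numbers $c_1,\dots,c_N\ge0$. An *$m$-regular source* is such a measure of mass one.

The automaton may be nondeterministic, and its weights may be arbitrarily small.

### 3.2. Balanced Encoding

**Proposition 5** *For $N\ge2$, there is an injective encoding of the trees of size at most $N$ into $\Gamma^{2^h}$, where $h=O(\log N)$ and $|\Gamma|=|\Sigma|+4$. Encoding and decoding take polynomial time. For any three $m$-regular measures, there is a hierarchy of width $\mathrm{poly}(m,N,|\Sigma|)$ in which their images are $h$-measures.*

*Proof.* A *context* is a tree with one hole $\square$, which does not count towards its size. Call trees and contexts *objects*. The constants and $\square$ are *atoms*. We split every other object, of size $n$, into three parts.

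- In a tree, take the lowest node with more than $n/2$ leaves below it. This gives $t=c[t_1@t_2]$ with $|c|<n/2$ and $|t_1|,|t_2|\le n/2$.
- In a context, take the lowest such node on the path to the hole. This gives $c=c_1[c_2@t]$ or $c=c_1[t@c_2]$, with $|c_1|<n/2$ and $|c_2|\le n/2$.

Conversely, any three objects of the right kinds, whose sizes sum to $n$ and satisfy these inequalities, are the split of the object that they form. Two successive splits halve the size. So atoms are reached within depth $d=2(\lfloor\log_2N\rfloor+1)$.

Let $\Gamma$ contain the atoms and one tag for each of the three forms of split. For an object $o$ of splitting depth at most $k$, define a word $e_k(o)$ of length $4^k$. An atom is repeated $4^k$ times. An object with tag $\gamma$ and parts $o_1,o_2,o_3$ is encoded by
$$\gamma^{4^{k-1}}\,e_{k-1}(o_1)\,e_{k-1}(o_2)\,e_{k-1}(o_3).$$
Our encoding is $e_d$, and $h=2d$.

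Take the disjoint union of the three weighted automata. Let $\mathrm{wt}_q(t)$ be the total rule weight of the runs on $t$ that end in $q$. Define $\mathrm{wt}_{q,q'}(c)$ likewise, with $q'$ at the hole.

The set $\mathcal P_{2k}$ contains the point masses on the words $\gamma^{4^k}$ for $\gamma\in\Gamma$. It also contains, for each kind and size all of whose objects have depth at most $k$, the normalized images under $e_k$ of the nonzero measures $\mathrm{wt}_q$ or $\mathrm{wt}_{q,q'}$ on these objects. The set $\mathcal P_{2k+1}$ contains all products of two members of $\mathcal P_{2k}$. These sets have polynomial size.

Writing $\mathrm{wt}(q_1@q_2\to q')$ for the weight of a rule, we have
$$\mathrm{wt}_q(c[t_1@t_2])=\sum_{q',q_1,q_2}\mathrm{wt}(q_1@q_2\to q')\,\mathrm{wt}_{q,q'}(c)\,\mathrm{wt}_{q_1}(t_1)\,\mathrm{wt}_{q_2}(t_2),$$
and analogous identities for the two splits of contexts. By the converse above, the parts range independently over all objects of their kinds and sizes, once the tag and the sizes are fixed. Hence every member of $\mathcal P_{2k+2}$ is a convex combination of products of four members of $\mathcal P_{2k}$. For atoms and tags, the point masses provide this combination. So we have a hierarchy, and the images of the three measures are nonnegative combinations of members of $\mathcal P_h$. ∎

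## 4. Schema-Free Query Induction

### 4.1. Learning Model

A *monadic query* maps each tree to a set of its leaves. A *node selecting tree transducer* (NSTT) is a tree automaton $A$ over $\Sigma\times\{0,1\}$ that accepts at most one annotation of each tree (Carme et al., 2007). We only consider deterministic NSTTs. The query $q_A$ returns the leaves annotated $1$ in the accepted annotation, and $\emptyset$ if there is none.

**Definition 4** An *instance* consists of a schema $D$, an NSTT $A$, and a distribution $\mu$ on valid trees of size at most $N$. The *corpus* is a sequence of independent samples of $\mu$. A *user* is any monadic query $U$. She is *reliable* if $U(t)=q_A(t)$ for all valid $t$. She is *fixed* if $U$ is chosen before the corpus is drawn, and *corpus-dependent* if it may be chosen afterwards.

A learner receives $\Sigma$, $N$ and bounds on the numbers of states. It reads the corpus and may submit any tree to the user. It must output a circuit $\hat q$, without access to the user, such that $\Pr_{t\sim\mu}[\hat q(t)\ne q_A(t)]\le\varepsilon$ with probability at least $1-\delta$. It is *schema-guided* if it also receives $D$, and *schema-free* otherwise.

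The schema-guided case follows from a known result: deterministic automata on binary trees are learnable from membership and equivalence queries, in time polynomial in their size and in the size of the counterexamples (Sakakibara, 1990).

**Proposition 6** *A schema-guided learner succeeds in polynomial time for all instances and all reliable users, fixed or not.*

*Proof.* Consider the valid trees $t$ with $q_A(t)\neq\emptyset$, annotated by $q_A$. They are recognized by the product of $A$, $D$ and a two-state automaton. To answer a membership query, validate the tree and consult the user only if it is valid.

Equivalence queries are simulated on random documents, as by Angluin (1987). For each document, dynamic programming either confirms that the hypothesis accepts exactly the right annotations or finds a counterexample. The output selects the leaves annotated $1$ in some annotation accepted by the last hypothesis. ∎

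### 4.2. Learning Monadic Queries

**Theorem 2** *There is a randomized algorithm with the following property. Given $m$, $n$, $N\ge2$, samples of an unknown $m$-regular source $\mu$ on trees of size at most $N$, and any fixed user $U$, it outputs a circuit $\hat q$. With probability at least $1-\delta$, every deterministic NSTT $A$ with at most $n$ states satisfies*
$$\mathbb E_{t\sim\mu}\,|\hat q(t)\,\triangle\,U(t)|\ \le\ \mathbb E_{t\sim\mu}\,|q_A(t)\,\triangle\,U(t)|+\varepsilon .$$
*The running time is*
$$(mnN|\Sigma|)^{O(\log^2N)}\ \varepsilon^{-O(\log N)}\ \mathrm{poly}(\log(1/\delta)).$$
*In particular, it is a successful schema-free learner for regular sources and fixed reliable users.*

*Proof.* Draw $t\sim\mu$ and a uniform $i\in\{1,\dots,N\}$. Mark the $i$-th leaf of $t$ if it exists. Let $\mu'$ be the resulting distribution on trees over $\Sigma\times\{0,1\}$. Its unmarked part is $m$-regular, and its marked part is $2m$-regular.

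For the analysis, fix an NSTT $A$ that minimizes the right-hand side. Let $\sigma$ be the restriction of $\mu'$ to the trees whose marked leaf is selected by $q_A$. This measure is $2mn$-regular. Indeed, take the product of the automaton for the marked part with an automaton that guesses an annotation, requires $1$ at the marked leaf, and runs $A$. The latter has at most one accepting run on each tree, since $A$ is a deterministic NSTT.

By Proposition 5, the encodings of $\mu'$ and $\sigma$ are $h$-measures in a common hierarchy of width $\mathrm{poly}(m,n,N,|\Sigma|)$, with $h=O(\log N)$.

Let $F(x)=1$ if $x$ encodes a tree $t$ with exactly one marked leaf and this leaf is in $U(t)$. Let $F(x)=-1$ otherwise. Define $y$ in the same way from $q_A$. Theorem 1 with accuracy $\varepsilon/N$ yields an explicit $g$ such that, under $\mu'$,
$$\Pr[g\ne F]\le\Pr[y\ne F]+\varepsilon/N .$$

Let $\hat q(t)$ contain the leaves on whose marking $g$ returns $1$. Then
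$$\mathbb E\,|\hat q(t)\triangle U(t)|\le N\Pr[g\ne F],\qquad\mathbb E\,|q_A(t)\triangle U(t)|=N\Pr[y\ne F].$$
This proves the inequality. For a reliable user, $U$ equals the target on the support of $\mu$, and Markov's inequality gives the last claim. ∎

Each question concerns a single node, so complete annotations are never needed. The proof also covers queries of any fixed arity $k$, given by a deterministic automaton for the trees marked with a selected tuple. One draws $k$ positions, marks them if all exist, and uses accuracy $\varepsilon/N^k$.

## 5. Limits of Schema-Free Query Induction

A function of $\lambda$ is *quasi-polynomial* if it is bounded by $2^{\mathrm{polylog}\,\lambda}$. We call it *negligible* if it is eventually smaller than every inverse quasi-polynomial. We use two assumptions.

**(PRF)** There are functions $f_K:\{0,1\}^\lambda\to\{0,1\}$ with formulas of polynomial size such that, for a random key $K$, quasi-polynomial oracle algorithms distinguish $f_K$ from a random function only with negligible advantage. Naor and Reingold (2004) give number-theoretic candidates.

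**(LPN)** For a uniform secret $s\in\{0,1\}^\lambda$, quasi-polynomial algorithms distinguish samples $(a,\langle a,s\rangle\oplus e)$ from uniform ones only with negligible advantage. Here $a$ is uniform and $e=1$ with probability $1/8$.

All documents below consist of a root and a binary word of children. All queries select either the root or nothing, which we call the *label* $1$ or $0$. Deterministic word automata then translate into schemas and NSTTs with linear overhead. Trees of any other shape or length are invalid and are answered by $0$. We take $\varepsilon=\delta=1/4$, so a successful learner predicts the label of a fresh document with probability at least $9/16$.

### 5.1. Arbitrary Distributions

**Theorem 3** *Assume (PRF). No schema-free learner succeeds for all instances and all fixed reliable users in time quasi-polynomial in $N$ and the sizes of $A$ and $D$.*

*Proof.* Formulas of polynomial size have branching programs of width $5$ and polynomial length $r$ (Barrington, 1989). Reading one copy of the input per instruction gives a deterministic word automaton $B_K$ of polynomial size with $B_K(x^r)=f_K(x)$.

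A document has $\lambda$ blocks. Block $b$ consists of words $x_{b,1},\dots,x_{b,r}\in\{0,1\}^\lambda$, and it is *clean* if these are equal. Choose independent uniform vectors $\rho_{b,j}\in\{0,1\}^\lambda$. The schema requires that $B_K$ has the same value on all blocks, and that
$$\langle\rho_{b,j},x_{b,j}\rangle=\langle\rho_{b,j},x_{b,j+1}\rangle\quad\text{for all }b\text{ and }j<r .$$
It has polynomial size, since only two of these parity checks are pending at any time. The label is the value of $B_K$ on the first block. Documents are drawn as $x^{r\lambda}$ with $x$ uniform, and these are valid for all $\rho$.

Let $U_0$ answer $f_K(x)$ for the first clean block $x^r$, and $0$ if there is none. The user $U$ answers correctly on valid trees and follows $U_0$ elsewhere. She is fixed and reliable.

The two users differ only on valid documents without a clean block. Any given document without a clean block is valid with probability at most $2^{-\lambda}$ over $\rho$. A run of the learner with $U_0$ is independent of $\rho$. So if the learner takes time $T$, its runs with $U$ and $U_0$ differ with probability at most $T2^{-\lambda}$.

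The run with $U_0$ can be simulated with an oracle for $f_K$. Its output predicts the oracle at a fresh point with probability at least $9/16-T2^{-\lambda}$. For a random function, this probability is at most $1/2+T2^{-\lambda}$. This contradicts (PRF). ∎

### 5.2. Corpus-Dependent Users

A small regular source cannot copy long random words, so the previous construction is unavailable. We use instead functions that small automata compute and that remain secure after one chosen evaluation.

An *input* is a word $x=v_1a_1\cdots v_\lambda a_\lambda$ with $v_j\in\{0,1\}$ and $a_j\in\{0,1\}^\lambda$. A *key* consists of uniform vectors $s_{j,0},s_{j,1}\in\{0,1\}^\lambda$ for $j\le\lambda$, and a uniform affine function $\varphi$ over the field with two elements. Set
$$f(x)=\varphi(x)\oplus\bigoplus_{j=1}^{\lambda}\langle a_j,s_{j,v_j}\rangle .$$
An automaton computes $f$ by storing its position, the current $v_j$, and one parity.

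**Proposition 7** *Assume (LPN). Let a quasi-polynomial algorithm receive samples $(x_i,f(x_i)\oplus e_i)$, with uniform inputs and independent noise of rate $1/8$. Let it then choose one input $x^*$ and receive $f(x^*)$. It distinguishes $f$ from a random function only with negligible advantage.*

*Proof.* Suppose that it uses $T$ samples and has inverse quasi-polynomial advantage $\alpha$ for infinitely many $\lambda$. Set $\kappa=\lceil\log_2(4T^2/\alpha)\rceil$, and call $v_1\cdots v_\kappa$ the *prefix* of an input.

For $c\in\{0,1\}^\kappa$ and $0\le j\le\kappa$, modify the experiment as follows. Every sample whose prefix differs from $c$ within the first $j$ places gets a uniform label. Let $P(c,j)$ be the probability that the algorithm accepts and that $x^*$ has prefix $c$. The real acceptance probability is $\sum_cP(c,0)$.

Consider $j=\kappa$. Except with probability $T^24^{-\kappa}+T^22^{-\lambda}$, the sampled inputs are distinct and at most one has prefix $c$. In that case $f$ is used at no more than two points. By pairwise independence of $\varphi$, the event defining $P(c,\kappa)$ then has the same probability as for a random function. Summing over $c$, we see that $\sum_cP(c,\kappa)$ is within $\alpha/2$ of the acceptance probability for a random function, for large $\lambda$.

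Now choose $c$ and $j\ge1$ uniformly. Let the LPN secret play the role of $s_{j,1-c_j}$, and draw the rest of the key. For samples whose prefix first differs from $c$ at place $j$, take $a_j$ and the noisy inner product from the challenge. Samples that differ earlier have uniform labels. The remaining samples do not use the secret, and neither does an input $x^*$ with prefix $c$. Reject if $x^*$ has another prefix.

This procedure accepts with probability $P(c,j-1)$ on LPN samples and $P(c,j)$ on uniform ones. Its advantage is at least $\alpha/(2\kappa2^\kappa)$, which contradicts (LPN). ∎

**Theorem 4** *Assume (LPN). No schema-free learner succeeds for all regular sources and all corpus-dependent reliable users in time quasi-polynomial in $N$ and the sizes of the automata. This holds even if the source is obtained by putting weights on $D$ and has support exactly $L(D)$.*

*Proof.* Take independent functions $f_1,\dots,f_\lambda$ as above. A document is a word $x_1z_1\cdots x_\lambda z_\lambda$ with inputs $x_j$ and bits $z_j$. Its *score* $S$ is the number of $j$ with $z_j\ne f_j(x_j)$. It is valid with label $0$ if $S\le\lambda/4$, and valid with label $1$ if $S\ge3\lambda/4$. A deterministic automaton of polynomial size computes $S$.

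To generate a document, draw uniform inputs, a uniform bit $y$ and noise bits $e_j$, and set $z_j=f_j(x_j)\oplus y\oplus e_j$. The source conditions this on $\sum_je_j\le\lambda/4$. The label is then $y$. The probability of a document depends only on its score and is positive exactly on valid documents, so the source has the required form. The condition fails with probability at most $e^{-\lambda/32}$, and we ignore it at negligible cost.

Let the learner take time $T$. Write $x_{ij},z_{ij}$ for the blocks and $y_i$ for the labels of the first $T$ documents of the corpus. We define $U_0$ by a vote. Block $j$ of a submitted document votes $z_j\oplus z_{ij}\oplus y_i$ for the first $i$ with $x_j=x_{ij}$, and abstains if there is none. Then $U_0$ answers by majority, with ties resolved to $0$. The user $U$ answers correctly on valid trees and follows $U_0$ elsewhere.

The run with $U_0$ can be simulated from the labeled corpus alone. Fix $\tau\le T$, and consider the event that the $\tau$-th submitted document is valid and is answered wrongly. Deciding this event takes one chosen evaluation of each $f_j$. By Proposition 7, applied to one key after the other, its probability changes negligibly if the $f_j$ are replaced by random functions.

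For random functions, assume that the inputs of the corpus are distinct, which fails with negligible probability. The noise is then independent of everything the learner sees. Given the submitted document, the bits $z_j\oplus f_j(x_j)$ are therefore independent. Each equals the vote of its block with probability $7/8$, or is uniform if the block abstains.

If $U_0$ answers $0$, the expected score is thus at most $\lambda/2$. By Hoeffding's inequality, $S\ge3\lambda/4$ has probability at most $e^{-\lambda/8}$. The answer $1$ is symmetric. Applying this argument to a uniform $\tau\le T$ shows that the runs with $U$ and $U_0$ differ only with negligible probability.

Finally, for random functions, the label of a fresh document is independent of the document and of the corpus, unless inputs collide. By Proposition 7 again, the output of the real run predicts this label with probability at most $1/2$ plus a negligible term. This is less than $9/16$. ∎

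The same sources show that schema inference is not available as a preprocessing step in Theorem 2. Under (LPN), their documents are indistinguishable from uniform words, of which only an exponentially small fraction are valid. So no quasi-polynomial algorithm can turn their samples into a circuit that accepts three quarters of the documents and rejects three quarters of the invalid words of the same length.

## 6. Conclusion

We have separated two situations in interactive query induction. If documents come from a regular source and the user is fixed, deterministic NSTT queries are learnable in quasi-polynomial time with no knowledge of the schema, whatever she answers on invalid trees. If either condition is dropped, then under the stated cryptographic assumptions the schema makes the difference between polynomial time and more than quasi-polynomial time.

The algorithm asks many questions about artificial trees and is not meant for practical use as it stands. It remains open whether polynomial time is possible, and whether the hypothesis can be a tree automaton rather than a circuit. Our proof also uses that the source is exactly regular, and it would be useful to handle sources that are only close to regular.
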